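\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\ed#1{{\mathbf 1}_{\{#1\}}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\NN{{\mathcal N}}
\def\EE{{\mathcal E}}
\def\Var{\mathrm{Var}\,}
\def\tv{d_{\mathrm{TV}}}

\title{Detection limits of the multinomial assignment process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifshits and Mordant proposed the maximum $M$ of the assignment process of an $n\times n$ multinomial matrix with $m$ trials as a statistic for deciding whether one random word is a noisy recoding of another. If each letter survives with probability $\rho$ and $m\ge n$, the best test succeeds exactly when $\rho^2m\to\infty$. We find the threshold for $M$ in several sparsity regimes, with lower bounds that apply to every function of $M$. When $m/(n^2\log n)$ has a positive or infinite limit, the threshold for $\rho^2m$ is an explicit constant times $\log n$. When $m\sim cn^{2-a}$, $0<a<1$, the statistic $M$ attains the optimal rate. In narrow windows just above $m=n^{2-1/k}$, $k\ge2$, it loses an explicit power of $n$. In particular, lengthening the words can turn a consistent test into a useless one.
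\end{abstract}

\section{Introduction and main results}

\subsection{Random assignment problem}

The assignment process of an $n\times n$ random matrix $X=(X_{ij})$ is the family of sums $\sum_i X_{i\pi(i)}$ indexed by the permutations $\pi$ of $\{1,\dots,n\}$. We are interested in its maximum
\[
   M:=\max_\pi\sum_{i=1}^n X_{i\pi(i)}.
\]
For i.i.d.\ entries, the expected extrema were studied by Aldous \cite{Ald}, Mordant and Segers \cite{MS}, and Lifshits and Tadevosian \cite{LT}, among others. Lifshits and Mordant \cite{LM} considered the matrix obtained by throwing $m$ balls uniformly into the $n^2$ cells. They found the leading term of $\E M$ in a series of zones defined by the mean entry
\[
   \lambda:=m/n^2 .
\]

Their motivation was a statistical test based on $M$. Any refinement of their results, such as a second term or a limit law, calibrates this test better and may let it see weaker signals. We determine how far this can go. In each regime treated below we find a threshold above which a well calibrated test works, and below which even the exact law of $M$ does not give a consistent test.

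\subsection{A testing problem}

Let $\mathbf u$ be a uniform word of length $m$ over $n$ letters, and let $\sigma$ be an unknown uniform permutation of the alphabet. A second word $\mathbf v$ is produced letter by letter: with probability $\rho$ we put $\mathbf v_t=\sigma(\mathbf u_t)$, and otherwise $\mathbf v_t$ is a fresh uniform letter. Let $X_{ij}$ count the positions $t$ with $(\mathbf u_t,\mathbf v_t)=(i,j)$. Given $\sigma$, the matrix $X$ is multinomial with cell probabilities
\[
   \frac{1-\rho}{n^2}+\frac{\rho}{n}\,\ed{j=\sigma(i)} .
\]
Denote by $\P_\rho$ its law averaged over $\sigma$. Then $\P_0$ is the model of \cite{LM}, and the task is to tell $\P_\rho$ from $\P_0$. The statistic suggested in \cite[Section 1.2]{LM} is the least Hamming distance between $\mathbf v$ and a recoding of $\mathbf u$, which equals $m-M$. Rejecting for large $M$ is also the generalized likelihood ratio test. We measure the signal by
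\[
   \theta:=\rho^2m .
\]

Apart from \cite{LM}, the closest earlier work is that of Addario-Berry, Broutin, Devroye and Lugosi \cite{ABDL} on a perfect matching planted in a Gaussian matrix; see also \cite{CPR}. They found the optimal detection rate. They also gave a sufficient condition for the maximum test \cite[Proposition 2.2]{ABDL}, namely that the planted sum alone exceeds the null maximum. In our model, with the estimates of \cite{LM}, this argument needs $\theta$ to exceed $2\log n$ for large $\lambda$, and to be of order $n^a$ for $\lambda\asymp n^{-a}$, $0<a<1$. We shall see that neither condition is sharp. Optimal tests for matchings planted in random graphs are studied in \cite{AALRS,WM}, and recovery of a planted matching in \cite{DWXY}. For unstructured sparse signals, the loss incurred by using the largest observation is known \cite{DJ}. We know of no earlier lower bound specific to the optimal assignment value.

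\subsection{Results}

The parameters $m$ and $\rho$ depend on $n$, and $n\to\infty$. We write $\tv$ for the total variation distance between laws. We say that $M$ \emph{detects} if
\[
   \sup_t\big[\P_\rho(M>t)-\P_0(M>t)\big]\to1 .
\]
We say that $M$ is \emph{blind} if the total variation distance between its laws under $\P_0$ and $\P_\rho$ tends to zero. In that case no function of $M$ is asymptotically better than a coin toss.

The benchmark is the following statement, whose proof is a standard one (compare \cite{ABDL,CPR,GR}).

\begin{thm}\label{t:opt}
If $\theta$ is bounded, then $\limsup\tv(\P_0,\P_\rho)<1$. If $m\ge n$ and $\theta\to\infty$, then $\tv(\P_0,\P_\rho)\to1$.
\end{thm}

We now turn to $M$, keeping the names of the zones from \cite{LM}.

\subsubsection*{Quasi-Gaussian, critical and quasi-Poissonian zones}

In these zones $M$ has a sharp threshold, which tends to infinity.

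\begin{thm}\label{t:dense}
Assume one of the following conditions and define $\theta_*$ accordingly.
\begin{enumerate}
\item[\rm(i)] $\lambda/\log n\to\infty$, and $\theta_*:=(\sqrt2-1)^2\log n$.
\item[\rm(ii)] $\lambda/\log n\to c\in(0,\infty)$, and $\theta_*:=c\,(J-1)^2\log n$, where $1<J<H$ solve
\[
   H\log H-(H-1)=\frac1c,\qquad H\log\frac HJ-(H-J)=\frac1{2c}.
\]
\item[\rm(iii)] $\lambda/\log n\to0$, $\log\big(\frac{\log n}{\lambda}\big)=o(\sqrt{\log n})$, and
\[
   \theta_*:=\frac{\log n}{e\,\log\big(\frac{\log n}{\lambda}\big)} .
\]
\end{enumerate}
Then, for every fixed $\delta\in(0,1)$, the statistic $M$ is blind if $\theta\le(1-\delta)\theta_*$ and detects if $\theta\ge(1+\delta)\theta_*$.
\end{thm}

\begin{rem}{\rm
The number $H$ is the constant $H_*$ of \cite{LM}. In case (iii), the results of \cite{LM} show that $\theta_*\sim\E_0M/(en)$.}
\end{rem}

\subsubsection*{Rather sparse matrices}

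Here the loss disappears. The next theorem includes the exponents $a=1/k$, which are called irregular in \cite{LM}.

\begin{thm}\label{t:sparse}
Let $\lambda\sim c\,n^{-a}$ with $c>0$ and $a\in(0,1)$. Then $M$ detects if and only if $\theta\to\infty$.
\end{thm}

\subsubsection*{Blind windows}

One might now expect $M$ to be optimal whenever $\lambda=n^{-a+o(1)}$, $0<a<1$. In fact, next to each irregular exponent, a power of $\log n$ in the length of the words changes the threshold by a power of $n$.

\begin{thm}\label{t:window}
Fix an integer $k\ge2$ and $\beta\in(0,1/k)$. Assume that
\begin{equation}\label{window}
   \frac{n\lambda^k}{k!}\sim\beta\log n,
\end{equation}
and put
\[
   \gamma:=\min\Big\{\frac\beta k,\ \frac{1/k-\beta}{k+1}\Big\}.
\]
Then, for every fixed $\delta>0$, the statistic $M$ is blind if $\theta\le n^{\gamma-\delta}$ and detects if $\theta\ge n^{\gamma+\delta}$.
\end{thm}

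The reason is that under \eqref{window} about $n^{1-\beta}$ rows have no entry as large as $k$. The fluctuations of their number hide the signal. The exponent $\gamma$ is largest at $\beta=\frac1{2k+1}$, where it equals $\frac1{k(2k+1)}$. Taking $k=2$, $\beta=1/5$ and comparing with Theorem \ref{t:sparse} gives the following example.

\begin{cor}
Let $\rho=n^{-0.72}$. Then $M$ detects for $m\sim n^{1.45}$, is blind for $m\sim n^{1.5}\sqrt{0.4\log n}$, and detects again for $m\sim n^{1.6}$.
\end{cor}

We do not determine the threshold of $M$ for very sparse matrices, or in the transitional ranges not listed in these theorems.

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t:opt}]
Let $\varphi$ be the number of fixed points of a uniform permutation. Its factorial moments are at most one, so
\begin{equation}\label{fix}
   \E z^\varphi\le e^{z-1},\qquad z\ge1 .
\end{equation}
Averaging over two independent codings gives
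\[
   \E_0\Big(\frac{d\P_\rho}{d\P_0}\Big)^2=\E\big(1+\rho^2(\varphi-1)\big)^m\le\E e^{\theta(\varphi-1)}\le\exp(e^\theta-1-\theta).
\]
This proves the first claim.

For the second, count the pairs of balls that share a cell. Let $q_j$ be the sum of the $j$-th powers of the cell probabilities. The count has mean $\binom m2q_2$ and variance at most $m^2q_2+m^3(q_3-q_2^2)$. Here $q_2=(1+\rho^2(n-1))/n^2$ and $q_3-q_2^2\le\rho^2/n^2$. Hence the means under the two hypotheses differ by a quantity of order $\theta m/n$. For $m\ge n$, both variances are $O((1+\theta)m^2/n^2)$. Chebyshev's inequality finishes the proof.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:dense}]
The first four steps apply in all our zones and will be used again later. Put
\[
   s:=\frac{\rho m}n=\sqrt{\theta\lambda},\qquad \lambda_0:=(1-\rho)\lambda=\lambda-\frac sn .
\]
Given $\sigma$, the cells $(i,\sigma(i))$ have mean $\lambda_0+s$ and the others have mean $\lambda_0$. The conditional law of $M$ does not depend on $\sigma$.
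\medskip

{\bf Strong signals.} Let $I_\mu(y):=y\log(y/\mu)-y+\mu$, and define $L>\lambda$ by
\[
   I_\lambda(L)=\log n .
\]
Suppose that $s\ge4(L-\lambda)$. By convexity, $I_\lambda(\lambda+3s/4)\ge3\log n$. Chernoff's bound for each entry then gives $\P_0(M\le n\lambda+3ns/4)\to1$. Under $\P_\rho$, the sum along $\sigma$ is binomial with mean $n\lambda+(n-1)s$. Its variance is $o(n^2s^2)$, since $(L-\lambda)^2\ge2\lambda\log n$ and $\lambda\ge1/n$. So $M$ detects. By passing to subsequences, we assume from now on that
\begin{equation}\label{weak}
   s\le4(L-\lambda).
\end{equation}

{\bf Truncation and Poissonization.} A \emph{line} is a row or a column. A \emph{matching} is a set of cells with no two in a line. For a nonnegative matrix $Y$, let $\Phi(Y)$ be the largest weight of a matching. For an integer level $K\ge1$, to be chosen in each zone, put $W_e:=(X_e-K)_+$ for every cell $e$. Then
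\begin{equation}\label{MPhi}
   M\le nK+\Phi(W).
\end{equation}

For $\mu\le\mu'$, let $\Pi(\mu,\mu',t)$ be the array of independent Poisson entries with mean $\mu'$ in the \emph{planted} cells $(1,1),\dots,(t,t)$ and mean $\mu$ elsewhere. We write $\Pi(\mu)$ when $t=0$. If the means $\mu_e$ sum to at most $m$, the \emph{multinomial version} of the array is obtained from $m$ independent balls, each falling in $e$ with probability $\mu_e/m$ and being lost otherwise. Let $p_\mu$ be the Poisson mass function and
\[
   F_\mu(y):=\sum_{j>K+y}p_\mu(j),\qquad y=0,1,\dots
\]

\begin{lem}\label{l:pois}
Assume that $m\to\infty$, $\max_e\mu_e=o(m)$, and that in the Poisson array
\begin{equation}\label{poiscond}
   \max_e\P(X_e>K)\to0,\qquad \sum_e\E\big[(X_e-\mu_e)^2\ed{X_e>K}\big]=o(m).
\end{equation}
Then the laws of $W$ in the array and in its multinomial version are at total variation distance $o(1)$.
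\end{lem}

The next lemma will show that the entries not exceeding $K$ have no influence on $M$. For uniform costs, a result of this kind is in Frieze and Sorkin \cite{FS}; our proof is different.

\begin{lem}\label{l:local}
Let $\psi(y):=-\log(1-F_\mu(y))$. Suppose that there are integers $h=h_n\ge1$ and numbers $\eta=\eta_n>0$ such that
\[
   \psi(y+h)\le\eta^2\psi(y)\ \ \text{for all } y\ge0,\qquad \eta\log n\to0,\qquad \frac{n\psi(h)}{\log n}\to\infty .
\]
Then, in $\Pi(\mu,\mu',t)$ with $t\le n/8$, with probability tending to one every optimal matching of $W$ consists of $n$ positive cells.
\end{lem}

This event depends only on $W$, and it implies equality in \eqref{MPhi}.
\medskip

{\bf Changing one cell.} For $e=(i,j)$, let
\[
   \Delta_e:=\Phi(W)-\Phi(W-i-j),
\]
where $W-i-j$ is $W$ without row $i$ and column $j$. Let $W^e$ be $W$ with the entry at $e$ set to zero, and let $D_e$ be $\Delta_e$ computed for $W^e$. Then $D_e\ge0$ does not depend on $W_e$, and
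\[
   \Phi(W)=\Phi(W^e)+(W_e-D_e)_+ .
\]
This has three consequences for Poisson arrays. First, raising the mean of the cell $e$ from $\mu$ to $\mu'$ increases $\E\Phi(W)$ by
\begin{equation}\label{gain}
   \sum_{y\ge0}\big(F_{\mu'}(y)-F_\mu(y)\big)\,\P(D_e\le y).
\end{equation}
Second, the Efron--Stein inequality gives
\begin{equation}\label{var}
   \Var\Phi(W)\le\sum_e\E(W_e-D_e)_+^2\le\sum_e\E W_e^2 .
\end{equation}
Third, $\partial_\mu F_\mu(y)=p_\mu(K+y)$. Hence $R:=\E_{\Pi(\lambda)}\Phi-\E_{\Pi(\lambda_0)}\Phi$ satisfies
\begin{equation}\label{loss}
   0\le R\le sn\sup_{\lambda_0\le\mu\le\lambda}\big[p_\mu(K)\,\P_{\Pi(\mu)}(D_e=0)+F_\mu(0)\big].
\end{equation}
The probabilities in \eqref{gain} are bounded below as follows.

\begin{lem}\label{l:cav}
In $\Pi(\mu,\mu',t)$ with $t\le n/8$, let $e$ be a cell whose two lines contain no planted cell. Put $x:=(1-F_\mu(0))^n$.
\begin{enumerate}
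\item[\rm(a)] We have $\P(D_e=0)\ge x^2$ and $\P(D_e=0)\ge\frac x2\,\P(D_e\le1)$.
\item[\rm(b)] If $nF_\mu(0)\to\infty$ and $nF_\mu(y)\to0$ for some $y=y_n$, then for large $n$, uniformly in $t$, we have $\P(D_e\le y)\ge(4nF_\mu(0))^{-1}$.
\end{enumerate}
\end{lem}

{\bf A criterion for detection.} Choose $\mu'\in[\lambda_0,\lambda_0+s]$, and put
\[
   \Pi':=\Pi(\lambda_0,\mu',\lfloor n/8\rfloor),\qquad G:=\E_{\Pi'}\Phi-\E_{\Pi(\lambda_0)}\Phi .
\]
Thus $G$ is a sum of $\lfloor n/8\rfloor$ terms of the form \eqref{gain}. We claim that $M$ detects if the following conditions hold.
\begin{enumerate}
\item[(D1)] Lemma \ref{l:pois} applies to $\Pi(\lambda)$ and to $\Pi'$.
\item[(D2)] In the multinomial version of $\Pi'$, equality holds in \eqref{MPhi} with probability tending to one.
\item[(D3)] $R=o(G)$, and $\Var\Phi=o(G^2)$ in both $\Pi(\lambda)$ and $\Pi'$.
\end{enumerate}
Indeed, take the threshold $nK+\E_{\Pi(\lambda)}\Phi+G/2$. Under $\P_0$, it is exceeded with vanishing probability, by \eqref{MPhi}, (D1) and Chebyshev's inequality. Under $\P_\rho$ with $\sigma$ the identity, discarding balls independently with suitable probabilities produces the multinomial version of $\Pi'$. This can only decrease $M$. By (D1)--(D3), the decreased maximum still exceeds the threshold with probability tending to one.
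\medskip

{\bf Choice of the level.} Now assume (i), (ii) or (iii). Define $\lambda_*\in(\lambda,L)$ by $I_{\lambda_*}(L)=\frac12\log n$, and set
\begin{gather*}
   s_*:=\lambda_*-\lambda,\qquad \Omega:=s_*\Big(\frac L{\lambda_*}-1\Big),\qquad \alpha:=\log\frac L\lambda,\qquad \bar\alpha:=\min(\alpha,1),\\
   \omega:=\alpha+\log\log n,\qquad h:=\lceil3\omega/\alpha\rceil,\qquad K:=\lfloor L\rfloor-3h .
\end{gather*}

In case (i), Taylor's formula gives $L-\lambda\sim\sqrt{2\lambda\log n}$ and $L-\lambda_*\sim\sqrt{\lambda\log n}$. In case (ii), $L\sim H\lambda$ and $\lambda_*\sim J\lambda$. In both cases, $\Omega\asymp\log n$ and $\omega\sim\log\log n$.

In case (iii), $\alpha\sim\log(\frac{\log n}\lambda)\to\infty$, $L\sim\alpha^{-1}\log n$, and $\lambda_*=o(L)$. The identity $2I_{\lambda_*}(L)=I_\lambda(L)$ reads
\[
   \log\frac{\lambda L}{e\lambda_*^2}=\frac{\lambda-2\lambda_*}{L}\to0 .
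\]
Therefore $s_*^2\sim\lambda_*^2\sim\lambda L/e$ and $\Omega\sim L$. The second assumption in (iii) gives $\omega=o(L)$.

In all three cases we obtain
\begin{gather*}
   s_*^2/\lambda\sim\theta_*,\qquad \omega=o(\Omega),\qquad s_*=O(L-\lambda_*),\qquad (L-\lambda)^2/\lambda=n^{o(1)},\\
   h=o(\bar\alpha L),\qquad \bar\alpha L\asymp L-\lambda=O(h\log n),\qquad e^{-\omega/2}\lesssim h/\sqrt L\lesssim e^{\omega}.
\end{gather*}
The function $\mu\mapsto I_\mu(L)$ is convex with derivative $1-L/\mu$. It follows that $\Omega\le\frac12\log n$. It also follows that, for small fixed $\varepsilon>0$ and $\mu_\pm:=\lambda+(1\pm\varepsilon)s_*$,
\begin{equation}\label{sens}
   I_{\mu_-}(L)\ge\tfrac12\log n+\varepsilon\Omega,\qquad
   \tfrac14\log n\le I_{\mu_+}(L)\le\tfrac12\log n-\tfrac12\varepsilon\Omega .
\end{equation}
By \eqref{weak}, we have $\log(\lambda/\lambda_0)=o(\bar\alpha)$ and $I_{\lambda_0}(L)=\log n+o(1)$.

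Let $\lambda_0\le\mu\le\mu_+$, so that $\log(L/\mu)\asymp\alpha$. For integers $y$ with $|y-L|\le4h$, Stirling's formula gives
\begin{align}
   p_\mu(y)&\asymp L^{-1/2}\exp\big\{-I_\mu(L)-(y-L)\big(\log(L/\mu)+o(\alpha)\big)\big\}\notag\\
   &=h^{-1}\exp\{-I_\mu(L)+O(\omega)\}.\label{mass}
\end{align}
For $y\ge K$, the sequence $p_\mu(y)$ decreases and $p_\mu(y+h)\le(\mu/K)^hp_\mu(y)$. The factor $(\mu/K)^h$ tends to zero, and it is at most $e^{-(3-o(1))\omega}$ when $\mu\le\lambda$. Summing over blocks of length $h$ yields
\begin{equation}\label{tails}
   \sum_{y\ge0}y^j\,p_\mu(K+y)\le h^j\exp\{-I_\mu(L)+O(\omega)\},\qquad j=0,1,2 .
\end{equation}

Consider any array $\Pi(\mu,\mu',t)$ with $\mu\in[\lambda_0,\lambda]$ and $\mu'\le\mu_+$. By \eqref{sens} and \eqref{tails}, the sum in \eqref{poiscond} is at most
\begin{equation}\label{fisher}
   n^{1+o(1)}(L-\lambda)^2=n^{1+o(1)}\lambda=o(m),
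\end{equation}
and the assumptions of Lemma \ref{l:pois} hold. Moreover, the first line of \eqref{mass} and Chernoff's bound give
\begin{equation}\label{degrees}
   nF_\mu(h)\ge nh\,p_\mu(K+2h)\ge\log^2n,\qquad nF_\mu(4h)\le e^{-3\omega}.
\end{equation}
Since $F_\mu\le\psi\le2F_\mu$, the assumptions of Lemma \ref{l:local} hold with $\eta=e^{-5\omega/4}$.
\medskip

{\bf Lower bound.} Let $\theta\le(1-\delta)\theta_*$. Then $\mu':=\lambda_0+s\le\mu_-$ for small $\varepsilon$ and large $n$. We show that even the whole matrix $W$ cannot distinguish the hypotheses.

Let $\chi$ be the $\chi^2$-divergence of the law of $W_e$ with mean $\mu'$ from its law with mean $\lambda_0$. The first law has the smaller atom at zero, so
\[
   \chi\le\sum_{y>K}\frac{p_{\mu'}(y)^2}{p_{\lambda_0}(y)} .
\]
The ratio of consecutive terms is at most $\lambda_*^2/(\lambda_0K)$. We claim that
\[
   \log\frac{\lambda L}{\lambda_*^2}\gtrsim\bar\alpha .
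\]
In case (iii) the left side tends to one. In the other cases, note that $f:=I_\lambda-2I_{\lambda_*}$ is concave and $f(L)=0$. Hence the left side, which equals $-f'(L)$, is at least $I_\lambda(\lambda_*)/(L-\lambda_*)\asymp\bar\alpha$.

Replacing $\lambda L$ by $\lambda_0K$ changes this logarithm by $o(\bar\alpha)$. The series is therefore at most $O(h)$ times its first term. By \eqref{sens} and \eqref{mass},
\[
   \chi\le\exp\{\log n-2I_{\mu'}(L)+O(\omega)\}\le\exp\{-2\varepsilon\Omega+O(\omega)\}\to0 .
\]

Plant the mean $\mu'$ along a uniform permutation in $\Pi(\lambda_0)$. By \eqref{fix}, the density of the resulting law of $W$ with respect to its law in $\Pi(\lambda_0)$ has second moment $\E(1+\chi)^\varphi\le e^\chi\to1$. So these two laws are at distance $o(1)$.

Next we compare $\Pi(\lambda_0)$ with $\Pi(\lambda)$. In $\Pi(\mu)$, the derivative in $\mu$ of the log-likelihood of $W$ is $\mu^{-1}\sum_e(\E(X_e|W_e)-\mu)$. The Cauchy--Schwarz inequality gives
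\begin{equation}\label{condvar}
   \Var\E(X_e|W_e)\le\frac{\E\big[(X_e-\mu_e)^2\ed{X_e>K}\big]}{\P(X_e\le K)} .
\end{equation}
By \eqref{fisher}, this derivative has second moment at most $n^{1+o(1)}/\lambda$. Integrating over $\mu\in[\lambda_0,\lambda]$ bounds the distance between the two laws of $W$ by
\[
   \frac sn\,\Big(\frac{n^{1+o(1)}}{\lambda}\Big)^{1/2}=\sqrt\theta\,n^{-1/2+o(1)}\to0 .
\]

Lemma \ref{l:pois}, applied to $\Pi(\lambda)$ and for each $\sigma$, now shows that the laws of $W$ under $\P_0$ and $\P_\rho$ are both at distance $o(1)$ from its law in $\Pi(\lambda)$. In particular, the event of Lemma \ref{l:local} has probability tending to one under both hypotheses. On this event $M=nK+\Phi(W)$, so $M$ is blind.
\medskip

{\bf Upper bound.} Let $\theta\ge(1+\delta)\theta_*$. For small $\varepsilon$ we may take $\mu'=\mu_+$ in the criterion. We have already checked (D1), and (D2) follows from Lemmas \ref{l:pois} and \ref{l:local}.

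By \eqref{tails}, \eqref{degrees} and Lemma \ref{l:cav}(b), we have $\P(D_e\le4h)\ge e^{-O(\omega)}$ at each planting step. Also,
\[
   \sum_{y\ge4h}F_{\mu_+}(y)\ge h^2p_{\mu_+}(K+6h),\qquad \sum_{y\ge0}F_{\lambda_0}(y)\le\frac hn\,e^{O(\omega)} .
\]
Thus \eqref{gain}, \eqref{sens} and \eqref{mass} give
\[
   G\ge h\sqrt n\,\exp\{\tfrac12\varepsilon\Omega-O(\omega)\}.
\]
By \eqref{var}, \eqref{loss} and \eqref{tails}, both variances are at most $nh^2e^{O(\omega)}$, and $R\le se^{O(\omega)}\le he^{O(\omega)}$. Since $\omega=o(\Omega)$, condition (D3) holds. It remains to prove the three lemmas.
\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:pois}]
Let $N:=\sum_eX_e+Z$, where $Z$ is an independent Poisson variable with mean $m-\sum_e\mu_e$. The multinomial version is the array conditioned on $N=m$. It therefore suffices to show that $\P(N=m|W)/\P(N=m)\to1$ in probability.

By \eqref{poiscond} and \eqref{condvar}, $\Var\E(N|W)=o(m)$. Hence $(\E(N|W)-m)/\sqrt m\to0$ in probability, and $V:=\Var(N|W)$ has mean $m-o(m)$. Since also $V\le m/\min_e\P(X_e\le K)$, we get $V/m\to1$ in probability.

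Split $Z$ into independent Poisson summands with means at most one. Given $W$, the variable $N$ is then a sum of independent terms. The sum of their centered third absolute moments has expectation $O(m+\sum_e\mu_e^{3/2})=o(m^{3/2})$. By the Berry--Esseen inequality, the conditional law of $N$ is asymptotically normal, in probability.

This law is log-concave, being a convolution of point masses, Poisson laws and Poisson laws conditioned on $[0,K]$. For log-concave laws on the integers with variances tending to infinity, the central limit theorem implies the local one \cite{Ben}. Thus $\sqrt{2\pi m}\,\P(N=m|W)\to1$ in probability, while $\sqrt{2\pi m}\,\P(N=m)\to1$.
\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:local}]
The \emph{value} of a line $i$ in a matrix $Y$ is $\Phi(Y)-\Phi(Y-i)$. The line is \emph{idle} if its value is zero, that is, if some optimal matching misses it. We use three facts.
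\begin{enumerate}
\item[(F1)] Adding a column does not decrease the value of a row, and vice versa. This is Shapley's theorem \cite{Sha}.
\item[(F2)] If the columns of $Y$ have values $y_j(Y)$, then a row $w$ appended to $Y$ has value $\max_j(w_j-y_j(Y))_+$.
\item[(F3)] If an optimal matching $\NN_0$ of $Y$ misses two rows, then for every row $i$ at least one of them, different from $i$, is idle in $Y-i$.
\end{enumerate}
Fact (F2) is immediate, and so is (F3) when $\NN_0$ misses $i$. Otherwise, take an optimal matching $\NN$ of $Y-i$. On every component of $\NN\triangle\NN_0$ that avoids $i$, we may replace $\NN$ by $\NN_0$ without losing weight. What remains is one path starting at $i$. A row covered by $\NN$ but not by $\NN_0$ must be its other end. This proves (F3).

Put $\Psi(Y):=\sum_j\psi(y_j(Y))$. By (F1), adding a row does not increase $\Psi$. Append to $Y$ an independent row distributed as a row of $W$. By (F2), it is idle with probability at most $e^{-\Psi(Y)}$. If it has no planted cell, its value exceeds $h$ with probability at most $\sum_j\psi(y_j(Y)+h)\le\eta^2\Psi(Y)$.

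Let $d$ be an auxiliary row of independent integer entries with distribution function $e^{-\eta\psi(y)}$, $y\ge0$. When appended to $Y$, it is idle with probability exactly $e^{-\eta\Psi(Y)}$. Let $W^+$ be $W$ with $d$ appended, and put $\Lambda:=3\log n$. Consider the following events.
\begin{enumerate}
\item[(a)] Every idle row $i$ of $W$ satisfies $\Psi(W-i)\le\Lambda$.
\item[(b)] For all rows $i\ne i'$ of $W^+$, if $i'$ is idle in $W^+-i$, then $\Psi(W^+-i-i')\le\Lambda/\eta$.
\item[(c)] If $\Psi(W)\le\Lambda$, then $d$ is idle in $W^+$.
\item[(d)] Among the rows $i$ of $W$ without a planted cell, at most $n/4$ have both $\Psi(W^+-i)\le\Lambda/\eta$ and value greater than $h$ in $W^+$.
\item[(e)] For every idle column $j$ of $W^+$, fewer than $n/2$ rows of $W$ have value at most $h$ in $W^+-j$.
\end{enumerate}
By the preceding estimates, union bounds and Markov's inequality, these events fail with probabilities at most
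\[
   ne^{-\Lambda},\qquad(n+1)^2e^{-\Lambda},\qquad\eta\Lambda,\qquad4\eta\Lambda,\qquad ne^{-n\psi(h)/2},
\]
respectively. All five bounds tend to zero.

Suppose that (a)--(e) hold but the conclusion fails. After dropping its zero cells, some optimal matching of $W$ misses a row $i_0$ and a column $j_0$. By (a), $\Psi(W)\le\Psi(W-i_0)\le\Lambda$. By (c), the same matching is optimal in $W^+$, where it misses $i_0$, $d$ and $j_0$. Then (F3) and (b) give $\Psi(W^+-i)\le\Lambda/\eta$ for every row $i$. By (d), at least $n/2$ rows of $W$ have value at most $h$ in $W^+$. By (F1), the same is true in $W^+-j_0$. This contradicts (e).
\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:cav}]
(a) If both lines of $e=(i,j)$ are zero, then $D_e=0$. This gives the first bound. For the second, put
\[
   a_1:=\Phi(W-i)-\Phi(W-i-j),\qquad a_2:=\Phi(W-j)-\Phi(W-i-j).
\]
By (F1), $D_e\ge a_1+a_2$. So $D_e\le1$ implies that $a_1=0$ or $a_2=0$. If $a_1=0$ and row $i$ is zero, then $D_e=0$. These two events are independent, whence $\P(D_e=0)\ge x\,\P(a_1=0)$. The same holds for $a_2$, and we add the two inequalities.

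(b) Take an optimal matching consisting of positive cells. The lines it misses span a zero block of $W$. The probability of a zero block with both sides at least $n/4$ is at most $4^n\exp(-n^2F_\mu(0)/16)\to0$. So the matching has at least $3n/4$ cells with probability tending to one.

At most $n/4$ of these cells lie in a line with a planted cell. The expected number of unplanted cells with $W_e>y$ is $o(n)$. Every cell of an optimal matching satisfies $D_e\le W_e$. Hence, on average, at least $n/4$ cells outside the planted lines have $W_e\ge1$ and $D_e\le y$. By symmetry and independence, $n^2F_\mu(0)\,\P(D_e\le y)\ge n/4$.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:sparse}]
Necessity follows from Theorem \ref{t:opt}, applied along a subsequence. For sufficiency we need a substitute for Lemma \ref{l:local}.
\medskip

{\bf Filling at level $K$.} In $\Pi(\mu,\mu',t)$, suppose that each row of $W$ is zero with probability at least $x$. Suppose also that, for some fixed $\zeta>0$,
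\begin{equation}\label{fill}
   n\,x\,p_\mu(K)\ge n^\zeta,\qquad m\le n^2 .
\end{equation}
We claim that in the multinomial version equality holds in \eqref{MPhi} with probability tending to one.

Work first in the Poisson array. Given $W$, choose an optimal matching of positive cells. The lines it misses span a zero block of $W$ of some size $z\times z$. All zero rows are missed, so $z\ge nx/2$ outside an event of probability $e^{-nx/8}$. Given $W$, the entries of $X$ in this block equal $K$ independently, with probabilities at least $p_\mu(K)$. By Hall's theorem, these entries contain no perfect matching of the block with probability at most
\[
   2\sum_{1\le j\le(z+1)/2}z^{2j}\exp\{-jz\,p_\mu(K)/2\}.
\]
So equality fails in \eqref{MPhi} with probability smaller than any power of $n$. The multinomial version arises by conditioning on an event of probability of order $m^{-1/2}$, and the claim follows.
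\medskip

{\bf Detection.} Let $\theta\to\infty$, and put $K:=\lceil1/a\rceil-1\ge1$. Then $aK<1\le a(K+1)<2$. Here $L$ is bounded, so \eqref{weak} gives $s=O(1)$ and $\lambda_0\sim\lambda$. Set
\[
   \theta':=\min(\theta,\log n),\qquad\mu':=\sqrt{\theta'\lambda},\qquad b:=n\lambda^{(K+1)/2}.
\]
Then $\lambda\ll\mu'\le s$, $\mu'\to0$ and $b\to\infty$.

The sum in \eqref{poiscond} is $O(b^2+n)=o(m)$, which gives (D1). Since $nF_{\lambda_0}(0)=O(1)$, each line of $W$ is zero with probability bounded below. Thus \eqref{fill} holds and gives (D2). By \eqref{gain} and Lemma \ref{l:cav}(a),
\[
   G\gtrsim n(\mu')^{K+1}=(\theta')^{(K+1)/2}\,b\gg b .
\]
By \eqref{var}, both variances are $O(b^2+G)$. By \eqref{loss}, $R=O(n\lambda^K)=O(b)$, because $K\ge1$. Hence (D3) holds as well.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:window}]
Take $K:=k-1$. Let $g:=\gamma+\delta$ for the upper bound and $g:=\gamma-\delta$ for the lower bound. It suffices to treat small $\delta$. Since $k\gamma<1/k-\beta\le1/2-\beta$, we may assume that $0<g<1/k$ and $(1+kg)/2<1-\beta$. Put
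\[
   \nu:=n^{(g-1/k)/2},\quad b:=n^{(1-\beta)/2},\quad
   \kappa:=\tfrac12\max\big\{kg-\beta,\ (k+1)g-\tfrac1k+\beta\big\}.
\]
Then $\kappa$ has the sign of $g-\gamma$, and
\begin{equation}\label{scales}
   n\nu^k\le b^2,\qquad n^{1-\beta}\nu^k+n\nu^{k+1}\asymp b\,n^\kappa .
\end{equation}
Fix $0<\varepsilon<\frac13\min(|\kappa|,\beta/2)$, and let $\ell:=n^{1-\beta+\varepsilon}$.

As before, $s=O(1)$ and $\lambda_0\sim\lambda$. All arrays below have the form $\Pi(\mu,\mu',t)$ with $\mu\in[\lambda_0,\lambda]$ and $\mu'\le\nu n^{o(1)}$. For these arrays,
\[
   nF_\mu(0)\sim\beta\log n,\qquad nF_\mu(1)=n^{-1/k+o(1)},
\]
and each line of $W$ is zero with probability $n^{-\beta+o(1)}$. The sum in \eqref{poiscond} is $O(n\log n)=o(m)$, so Lemma \ref{l:pois} applies. The left side of \eqref{fill} is $n^{1/k-\beta+o(1)}$. Thus equality holds in \eqref{MPhi} with probability tending to one in the multinomial versions.
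\medskip

{\bf Structure of $W$.} Call $W$ \emph{regular} if the following two conditions hold.
\begin{enumerate}
\item[(R1)] There is no zero block $A\times B$ with $|A|,|B|>\ell$ and $|A|+|B|\ge n-\ell$.
\item[(R2)] $\sum_e(W_e-1)_+\le\ell/2$.
\end{enumerate}
We check that $W$ is regular with probability $1-O(1/n)$. For (R2), apply Markov's inequality to
\[
   \E\exp\Big\{\sum_e(W_e-1)_+\Big\}\le\exp\big\{O\big(n^2\lambda^{k+1}+n(\mu')^{k+1}\big)\big\}=e^{o(\ell)} .
\]

For (R1), planting only helps, so we may assume that the cells are positive independently with probability $q:=F_\mu(0)$. By symmetry, let $r:=|A|\le|B|$. A zero block with $r>\varepsilon n/2$ exists with probability at most $4^n\exp(-q\varepsilon^2n^2/4)$. If $\ell<r\le\varepsilon n/2$, the positive cells in the rows of $A$ lie in at most $r+\ell\le2r$ columns. The expected number of such sets $A$ is at most
\begin{align*}
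   \binom nr\sum_{j\le2r}\frac{(nrq)^j}{j!}\,e^{-qr(n-2r)}
   &\le\Big[\frac{en}\ell\Big(\frac{enq}2\Big)^2e^{-(1-\varepsilon)nq}\Big]^r\\
   &=\big[n^{-\varepsilon(1-\beta)+o(1)}\big]^r .
\end{align*}
Summing over $r>\ell$ gives the required bound.

\begin{lem}\label{l:struct}
Let $W$ be regular and $n>4\ell$. Delete from $W$ the same number, at most $\ell/2$, of rows and of columns. In the remaining matrix there are at most $4\ell$ rows and at most $4\ell$ columns outside which $\Delta_e=1$. Moreover, in this matrix $\sum_e|\Delta_e-1|\le9\ell n$.
\end{lem}

The proof is postponed. Since $\P(D_e=0)\,\P(W_e=0)\le\P(\Delta_e=0)$, the lemma gives, in $\Pi(\mu,\mu',t)$ with $t<n$,
\begin{equation}\label{D0}
   \sum_e\P(D_e=0)=O(\ell n),\qquad\P(D_{(t+1,t+1)}=0)=O\Big(\frac\ell{n-t}\Big).
\end{equation}
The second bound uses the symmetry of the $(n-t)^2$ cells outside the planted lines. By \eqref{loss}, and since $k\ge2$,
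\begin{equation}\label{Rwin}
   R=O(\lambda^{k-1}\ell+n\lambda^k)\le n^{1/k-\beta+\varepsilon+o(1)}=o(b\,n^{-\varepsilon}).
\end{equation}

{\bf Upper bound.} Here $\kappa>0$, and $\lambda\ll\nu\le s$ for large $n$. Take $\mu'=\nu$ in the criterion for detection. Conditions (D1) and (D2) were checked above. At each planting step, Lemma \ref{l:cav} gives $\P(D_e\le1)\gtrsim1/\log n$ and $\P(D_e=0)\ge n^{-\beta-o(1)}$. Keeping the terms $y=0,1$ in \eqref{gain} and using \eqref{scales}, we get
\[
   G\ge b\,n^{\kappa-o(1)} .
\]
For the variances, note that
\[
   (W_e-D_e)_+^2\le\ed{W_e=1}\ed{D_e=0}+W_e^2\,\ed{W_e\ge2}.
\]
By \eqref{var} and \eqref{D0}, both variances are
\[
   O\big(\ell\log n+n^2\lambda^{k+1}+n\nu^k\big)\le b^2n^{\varepsilon+o(1)}=o(G^2).
\]
Together with \eqref{Rwin}, this proves (D3).
\medskip

{\bf Lower bound.} Now $\kappa<0$ and $\mu':=\lambda_0+s\le\nu n^{o(1)}$. Let $\Phi_0$ and $\Phi_1$ be the values of $\Phi(W)$ in $\Pi(\lambda)$ and in $\Pi(\lambda_0,\mu',n)$. It suffices to prove that $\tv(\Phi_0,\Phi_1)\to0$. Put $T:=\lfloor bn^{-\varepsilon}\rfloor$. We show that the two variables can be coupled within $o(T)$, and that both laws are smooth on the scale $T$.
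\medskip

Step 1. Couple the two arrays so that both dominate one copy of $\Pi(\lambda_0)$. By \eqref{gain}, \eqref{scales}, \eqref{D0} and \eqref{Rwin},
\begin{align}
   \E|\Phi_1-\Phi_0|&\le R+\sum_{t=0}^{n-1}O\Big((\mu')^k\frac\ell{n-t}+(\mu')^{k+1}\Big)\notag\\
   &\le R+b\,n^{\kappa+\varepsilon+o(1)}=o(T).\label{close}
\end{align}

Step 2. We use a perturbation that is invisible in total variation, as in Chatterjee's method for bounding fluctuations from below \cite{Cha}. In either array, order the rows and the columns uniformly at random. Let $Z_t$ be the value of $\Phi$ after the first $t$ rows and the first $t$ columns of $W$ are set to zero.

Let $x=n^{-\beta+o(1)}$ be the least probability that a line of $W$ is zero. Setting a fixed set of rows to zero has the same effect on the law as conditioning them to be zero. For a uniform set of $t$ rows, the resulting density therefore has second moment at most
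\[
   \E\,x^{-|S\cap S'|}\le\sum_j\binom tj\Big(\frac t{nx}\Big)^j\le\exp\Big(\frac{t^2}{nx}\Big),
\]
where $S,S'$ are independent uniform sets of $t$ rows. Given the chosen rows, the same bound applies to the columns. Since $T^2=o(nx)$,
\begin{equation}\label{erase}
   \max_{t\le T}\tv(Z_t,Z_0)\to0 .
\end{equation}

Step 3. The difference $Z_{t-1}-Z_t$ equals $\Delta_e$ for a uniform cell $e$ of the matrix left after deleting $t-1$ rows and $t-1$ columns. Put
\[
   \EE:=\sum_{t=1}^{T-1}|Z_{t-1}-Z_t-1| .
\]
By Lemma \ref{l:struct}, $\E(\EE|W)=O(T\ell/n)=o(T)$ for regular $W$. The integers $Z_0\ge\dots\ge Z_{T-1}$ take at least $T-\EE$ distinct values, none of them below $Z_0-T+1-\EE$. So they take at least $T-2\EE$ of the values $Z_0,Z_0-1,\dots,Z_0-T+1$.

Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. We obtain
\[
   \tv(Z_\tau,Z_0-\tau)\le\E\min(1,2\EE/T)\to0 .
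\]
Together with \eqref{erase}, this gives $\tv(\Phi_i,\Phi_i-\tau)\to0$ for $i=0,1$. Finally, by \eqref{close},
\[
   \tv(\Phi_0-\tau,\Phi_1-\tau)\le\frac{\E|\Phi_1-\Phi_0|}T\to0 .
\]
The triangle inequality shows that $\tv(\Phi_0,\Phi_1)\to0$, so $M$ is blind.
\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:struct}]
Let $Y$ be the remaining matrix, of size $n'\ge n-\ell/2$. A \emph{cover} of $Y$ is a pair $(u,v)$ of nonnegative integer vectors with $u_i+v_j\ge Y_{ij}$ for all $i,j$. By Egerv\'ary's theorem \cite[Chapter 17]{Sch}, $\Phi(Y)$ is the least value of $\sum_iu_i+\sum_jv_j$ over all covers. We first note that
\begin{equation}\label{dual}
   \Delta_{(i,j)}=\max\{u_i+v_j:\ (u,v)\text{ is an optimal cover}\}.
\end{equation}
Restricting a cover to $Y-i-j$ shows that the left side is at least the right side. Conversely, raising $Y_{ij}$ to $\Delta_{(i,j)}$ does not change $\Phi$, so an optimal cover of the raised matrix is optimal for $Y$.

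By (R2), $\Phi(Y)\le n'+\ell/2$. An optimal cover thus has at least $n'-\ell/2\ge n-\ell$ zero coordinates, and these span a zero block. By (R1), the cover is of one of two types. In the first type, $u$ has at most $\ell$ zeros and $v$ has at least $n-2\ell$ zeros. In the second type, the roles of $u$ and $v$ are exchanged.

Next we use the lattice property of optimal covers \cite{SS}. If $(u,v)$ and $(u',v')$ are optimal, then $(u\wedge u',v\vee v')$ and $(u\vee u',v\wedge v')$ are covers whose values sum to $2\Phi(Y)$. So both are optimal. If the two original covers are of the first type, then $u\wedge u'$ has at most $2\ell<n-2\ell$ zeros. Hence $(u\wedge u',v\vee v')$ is again of the first type.

Combine all covers of the first type in this way. We find at most $\ell$ rows and $2\ell$ columns outside which every such cover has $u_i\ge1$ and $v_j=0$. The symmetric statement holds for the second type. Discard all these lines, and also the lines containing an entry greater than one. By (R2), at most $4\ell$ rows and $4\ell$ columns are discarded.

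A coordinate of an optimal cover never exceeds the largest entry of its line. So for every cell $(i,j)$ outside the discarded lines, all optimal covers have $u_i+v_j=1$. By \eqref{dual}, $\Delta_{(i,j)}=1$.

For each of the at most $8\ell n$ other cells $(i,j)$, the same observation gives
\[
   |\Delta_{(i,j)}-1|\le1+\sum_{j'}(Y_{ij'}-1)_++\sum_{i'}(Y_{i'j}-1)_+ .
\]
Summing over these cells and using (R2) yields the bound $9\ell n$.
\end{proof}

\end{document}
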